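# Lipschitz Manifold Structure and Sample Average Stability of Complementarity Constraints under Clarke's Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the feasible set of a one-stage stochastic mathematical program with equilibrium constraints. The data are continuously differentiable, the side constraints are regular inequalities, and the lower level set is a product of polyhedra, second-order cones and semidefinite cones. If there is no nonzero abnormal multiplier of Clarke type, we prove that the feasible set is a Lipschitz manifold with boundary. If it is also bounded, then almost surely the nearby part of the sample average feasible set is bi-Lipschitz homeomorphic to it for all large sample sizes. For ordinary complementarity constraints with at least one upper level variable and no side constraints, the qualification is also necessary for stability under all $C^1$-small perturbations. Earlier results of this kind use a stronger condition of Jongen, Rückmann and Shikhman, which was conjectured to be equivalent. We disprove that conjecture with four complementarity constraints. We also give a feasible set that satisfies the qualification but is not a Lipschitz graph in any smooth coordinates.

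**Keywords** SMPEC · Sample average approximation · Clarke Jacobian · Lipschitz manifold · Topological stability

**Mathematics Subject Classifications (2020)** 90C15 · 90C31 · 90C33 · 49J52

## 1 Introduction

Our subject is the feasible set of the stochastic mathematical program with equilibrium constraints (SMPEC)

$$
\begin{aligned}
\min_{x,y}\ &\mathbb E[f(x,y,\xi)]\\
\text{s.t. }&(x,y)\in C,\qquad 0\in\mathbb E[F(x,y,\xi)]+\mathcal N_Y(y),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, the sets $C$ and $Y$ are closed, and $\mathcal N_Y$ is the normal cone mapping. Write $z=(x,y)$. Given an independent and identically distributed sample $\xi^1,\xi^2,\dots$, put

$$
G(z):=\mathbb E[F(z,\xi)],\qquad \hat F^N(z):=\frac1N\sum_{i=1}^NF(z,\xi^i),
$$

and for any mapping $\tilde G$ let

$$
\mathcal F(\tilde G):=\{z\in C:0\in\tilde G(z)+\mathcal N_Y(y)\}.
$$

The true problem has feasible set $\mathcal F(G)$, and its sample average approximation (SAA) has feasible set $\mathcal F(\hat F^N)$. The most important case is $Y=\mathbb R^m_+$, where the equilibrium constraint reads

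$$
\min\{y,G(x,y)\}=0.\tag{2}
$$

Xu and Ye [17] studied the convergence of stationary points of the SAA problem under two constraint qualifications. For M-stationary points they use the no nonzero abnormal multiplier constraint qualification (NNAMCQ), which is stated with coderivatives. For C-stationary points [17, Theorem 5.3] they use its stronger analogue for the Clarke Jacobian of Eq. 2, which we call C-NNAMCQ. They also discuss convergence of the feasible sets [17, Proposition 3.5].

Convergence of sets says little about their shape. Under NNAMCQ the true feasible set can be connected while the sampled one is disconnected for every large $N$ (Example 5.3). We ask whether the second qualification rules this out. *Does C-NNAMCQ make the SAA feasible set, eventually, a slightly displaced copy of the true one?*

For smooth nonlinear programs the corresponding question is settled. Guddat, Jongen and Rückmann [6] showed that a compact feasible set is topologically stable exactly when the Mangasarian–Fromovitz qualification holds. For complementarity constraints, Jongen, Rückmann and Shikhman [7] introduced two conditions. Their Mangasarian–Fromovitz condition (MFC) is C-NNAMCQ without side constraints: all generalized Jacobian matrices of Eq. 2 have full row rank. The strong version (SMFC) asks for one $m$-dimensional subspace on which all these matrices are invertible. Under SMFC, Clarke's implicit function theorem applies and gives both a Lipschitz manifold and stability [7, 16]. MFC and SMFC were conjectured to be equivalent, and this was proved for two constraints in [7] and for three in [5].

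For general Lipschitz mappings, full row rank of the Clarke Jacobian gives openness [11] and a continuous right inverse [1], but neither describes the solution set. When $n=0$ and there are no side constraints, the coderivative condition already gives strong regularity, for polyhedral $Y$ by [4] and for $C^2$-cone reducible $Y$ by [9]. Lew, Bonalli and Pavone [8] obtain consistency of SAA with equality constraints by relaxing them. To our knowledge, the manifold property and stability under MFC alone have remained open, as has the conjecture.

We prove the following.

- Clarke's rank condition, computed by the chain rule, yields bi-Lipschitz coordinates in which a mapping is a linear projection. This holds for compositions of $C^1$ mappings, piecewise affine mappings, and projections onto second-order and semidefinite cones (Theorem 3.3).
- Suppose that $Y$ is a product of polyhedra and such cones, that $C$ is given by regular $C^1$ inequalities, and that $F$ is $C^1$ with integrable bounds. Then C-NNAMCQ makes $\mathcal F(G)$ an $n$-dimensional Lipschitz manifold with boundary (Theorem 3.6). If $\mathcal F(G)$ is bounded, the answer to our question is yes, within any fixed ball containing it in its interior (Theorem 4.2).
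- For $Y=\mathbb R^m_+$, $n\ge1$ and no side constraints, C-NNAMCQ is necessary and sufficient for topological stability of a bounded feasible set (Corollary 5.2).
- MFC does not imply SMFC when $m=4$. In a larger example satisfying MFC, the feasible set is not a Lipschitz graph in any $C^1$ coordinates (Theorem 5.4). The manifold theorem therefore cannot come from solving for some variables in terms of the others.

Section 2 collects facts on charts and introduces our class of mappings. Section 3 proves the submersion theorem and applies it to the true problem. Section 4 treats the SAA problem, and Section 5 contains the converse and the examples. Two proofs are deferred to the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{Lip}e$ for the Lipschitz constant of $e$, and $\Pi_Y$ for the projection onto a closed convex set $Y$. A mapping $\Phi$ is *$\kappa$-bi-Lipschitz*, where $\kappa\ge1$, if

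$$
\kappa^{-1}\|w-w'\|\le\|\Phi(w)-\Phi(w')\|\le\kappa\|w-w'\|.
$$

*Homogeneous* means positively homogeneous of degree one. Cones need not be convex.

The Clarke Jacobian $\partial^cQ$ of a locally Lipschitz mapping has compact convex values, is upper semicontinuous, and contains $\nabla Q$ wherever the latter exists [3]. The elements of $\partial^c\Pi_Y$ are symmetric, because $\Pi_Y$ is a gradient.

### 2.1 Lipschitz Charts

**Definition 2.1** A *chart* on an open set $U\subset\mathbb R^p$ is a bi-Lipschitz mapping $U\to\mathbb R^p$. A mapping $h$ with values in $\mathbb R^k$ is a *Lipschitz submersion* at $\bar w$ if there is a mapping $R$ with values in $\mathbb R^{p-k}$ such that $(h,R)$ is a chart on a neighborhood of $\bar w$.

A chart has open image, by invariance of domain. Adding a mapping with Lipschitz constant at most $1/(2\kappa)$ to a $\kappa$-bi-Lipschitz chart gives a $2\kappa$-bi-Lipschitz chart. The next lemma absorbs such perturbations one chart at a time.

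**Lemma 2.2** *Let $h:\mathbb R^p\to\mathbb R^k$, and let $(h,R_j)$ be $\kappa$-bi-Lipschitz charts on open balls $U_j$, $j=1,\dots,r$. Let $e_j:\mathbb R^p\to\mathbb R^k$ satisfy $\sum_j\operatorname{Lip}e_j\le1/(2\kappa)$, and suppose that $e_j|_{U_j}$ has compact support in $U_j$. Put $h_0:=h$ and $h_j:=h_{j-1}+e_j$.*

*Then there are $4\kappa^2$-bi-Lipschitz homeomorphisms $\varphi_j$ of $\mathbb R^p$, equal to the identity outside a compact subset of $U_j$, such that on $U_j$*

$$
h_j\circ\varphi_j=h_{j-1},\qquad R_j\circ\varphi_j=R_j,\qquad\|\varphi_j(w)-w\|\le2\kappa\|e_j(w)\|.
$$

*Proof* The mappings $\Phi:=(h_{j-1},R_j)$ and $\Phi':=(h_j,R_j)$ are $2\kappa$-bi-Lipschitz on $U_j$. They agree outside the interior of a closed ball $D\subset U_j$, so they have the same Brouwer degree on $\operatorname{int}D$ at every point off $\Phi(\operatorname{bd}D)$. A continuous injection has degree $\pm1$ on the image of $\operatorname{int}D$ and degree $0$ elsewhere. Hence $\Phi(U_j)=\Phi'(U_j)$.

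Let $\varphi_j:=(\Phi')^{-1}\circ\Phi$ on $U_j$, and extend it by the identity. This bijection and its inverse are locally Lipschitz with constant $4\kappa^2$, hence globally so. The last estimate follows from $\|\Phi'(\varphi_j(w))-\Phi'(w)\|=\|e_j(w)\|$. □

### 2.2 Conical Mappings

**Definition 2.3** A set $\Gamma$ is *locally conical* if, for every $a\in\Gamma$, there are a closed cone $\Gamma_0$ and a $C^1$ diffeomorphism $\Theta:U\to U'$ between neighborhoods of $a$ and $0$ such that $\Theta(a)=0$ and $\Theta(\Gamma\cap U)=\Gamma_0\cap U'$. A locally Lipschitz mapping on an open set is *conical* if its graph is locally conical.

After composing with a linear mapping we may, and always do, assume that $\nabla\Theta(a)=I$. Mappings of class $C^1$ are conical. So are continuous piecewise affine mappings and Cartesian products of conical mappings.

**Proposition 2.4** *If $Y$ is a finite product of nonempty convex polyhedra, second-order cones and positive semidefinite cones, then $\Pi_Y$ is conical.*

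The proof is in the Appendix.

**Lemma 2.5** *Let $Q$ be conical, and let $\mathcal V$ be a compact convex set of matrices with $\nabla Q\in\mathcal V$ almost everywhere near $w_0$.*

(i) *The directional derivative $Q':=Q'(w_0;\cdot)$ exists. It is Lipschitz, homogeneous and conical, and $\nabla Q'\in\mathcal V$ almost everywhere.*

(ii) *For matrices $A$ and $B$, if $w\mapsto Aw+BQ'(w)$ is a Lipschitz submersion at $0$, then $w\mapsto Aw+BQ(w)$ is one at $w_0$.*

(iii) *If $Q$ is homogeneous and $w_0\ne0$, then the restriction of $Q'$ to $w_0^\perp$ is conical, and*

$$
Q'(w+\tau w_0)=Q'(w)+\tau Q(w_0)\qquad(\tau\in\mathbb R).\tag{3}
$$

*Proof* Let $\Theta$ and $\Gamma_0$ belong to the point $a=(w_0,Q(w_0))$ of $\operatorname{gph}Q$.

Part (i). Since $\nabla\Theta(a)=I$, the sets $(\operatorname{gph}Q-a)/t$ converge to $\Gamma_0$ as $t\downarrow0$. They are the graphs of

$$
Q_t(w):=\big(Q(w_0+tw)-Q(w_0)\big)/t.
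$$

On every bounded set these mappings eventually share the local Lipschitz constant of $Q$. By the Arzelà–Ascoli theorem they converge locally uniformly to a Lipschitz mapping $Q'$ with graph $\Gamma_0$.

The set $\Gamma_0$ is locally conical near $0$, because there it is diffeomorphic to $\operatorname{gph}Q$. By dilation it is locally conical everywhere. Finally, $\nabla Q_t\to\nabla Q'$ weakly on bounded sets, and $\mathcal V$ is closed and convex.

Part (ii). The first component $\theta(w)$ of $\Theta^{-1}(w,Q'(w))$ is a bi-Lipschitz homeomorphism between neighborhoods of $0$ and $w_0$. With $h(w):=Aw+BQ(w)$ and $\varrho(b):=\Theta^{-1}(b)-a-b$,

$$
h(\theta(w))=h(w_0)+Aw+BQ'(w)+[A\ \ B]\,\varrho(w,Q'(w)).
$$

Since $\varrho$ is $C^1$ and $\nabla\varrho(0)=0$, the last term has an arbitrarily small Lipschitz constant near $0$. The claim follows.

Part (iii). Equation 3 follows from

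$$
Q(w_0+t(w+\tau w_0))=(1+t\tau)\,Q\big(w_0+tw/(1+t\tau)\big).
$$

Let $\Gamma'$ be the graph of $Q'|_{w_0^\perp}$. By Eq. 3, $\operatorname{gph}Q'$ is the image of $\Gamma'\times\mathbb R$ under a linear isomorphism, so $\Gamma'\times\mathbb R$ is locally conical.

Let $\Theta_1$ be its diffeomorphism at a point $(b,0)$. The corresponding cone is the limit of $((\Gamma'-b)/t)\times\mathbb R$, so it has the form $\Gamma_1\times\mathbb R$. Delete the last coordinate of $\Theta_1(\cdot,0)$. The resulting mapping has derivative $I$ at $b$, so it is a local diffeomorphism. It sends a point into $\Gamma_1$ exactly when the point lies in $\Gamma'$. □

## 3 Local Structure

### 3.1 A Submersion Theorem

The plan is to join a homogeneous mapping to a linear one by a segment, and to show that along the segment the mapping changes only by bi-Lipschitz changes of variables. This is the path method familiar from the stability theory of smooth mappings [10], with Lemma 2.2 in place of the integration of vector fields. The first lemma needs no hypothesis at the origin, and this is what makes an induction possible.

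**Lemma 3.1** *Let $h:\mathbb R^p\to\mathbb R^k$ be Lipschitz and homogeneous, and let it be a Lipschitz submersion at every $w\ne0$. Then there is $\delta>0$ such that, for every homogeneous $e$ with $\operatorname{Lip}e\le\delta$, some bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^p$ satisfies $(h+e)\circ\varphi=h$.*

*Proof* Cover the annulus $\{1\le\|w\|\le2\}$ by open balls $U_1,\dots,U_r$ carrying $\kappa$-bi-Lipschitz charts $(h,R_j)$. Take each radius smaller than one third of the norm of the center. For fixed $j$, the dilates $2^iU_j$, $i\in\mathbb Z$, are then pairwise disjoint.

Choose smooth $b_j\ge0$ with compact support in $U_j$ and with $\sum_jb_j>0$ on the annulus. For $w\ne0$ put

$$
\rho_j(w):=\frac{\sum_{i\in\mathbb Z}b_j(2^iw)}{\sum_{l=1}^r\sum_{i\in\mathbb Z}b_l(2^iw)}.
$$

These functions are smooth, sum to one, and satisfy $\rho_j(2w)=\rho_j(w)$. Hence $\|\nabla\rho_j(w)\|\le c/\|w\|$ for some constant $c$. Since $\|e(w)\|\le\delta\|w\|$, the mappings $e_j:=\rho_je$, with $e_j(0):=0$, have Lipschitz constants at most $(1+c)\delta$.

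For small $\delta$, Lemma 2.2 supplies $h_j$ and $\varphi_j$. Define $\tilde\varphi_j(w):=2^i\varphi_j(2^{-i}w)$ on $2^iU_j$, and $\tilde\varphi_j(w):=w$ elsewhere. This bijection and its inverse are continuous at $0$ and locally $4\kappa^2$-Lipschitz away from $0$. They are therefore globally Lipschitz.

We have $h_j(2w)=2h_j(w)$ for every $j$, and $e_j$ vanishes outside the dilates of $U_j$. Thus $h_j\circ\tilde\varphi_j=h_{j-1}$ everywhere. Take $\varphi:=\tilde\varphi_r\circ\dots\circ\tilde\varphi_1$. □

**Proposition 3.2** *Let $Q$ be a Lipschitz, homogeneous and conical mapping on $\mathbb R^p$, with $\nabla Q\in\mathcal V$ almost everywhere for a compact convex set $\mathcal V$. Suppose that $A+BV$ maps onto $\mathbb R^k$ for every $V\in\mathcal V$, and put $h(w):=Aw+BQ(w)$. Then there is $R$ such that $(h,R)$ is a bi-Lipschitz homeomorphism of $\mathbb R^p$.*

*Proof* We use induction on $p$, for all $k$ at once. The cases $p=0$ and $k=0$ are trivial.

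Step 1. We show that every $h$ satisfying the hypotheses is a Lipschitz submersion at each $w_0\ne0$. Let $Q':=Q'(w_0;\cdot)$. By Lemma 2.5 (ii), it suffices to treat $g(w):=Aw+BQ'(w)$ at $0$.

Put $E:=w_0^\perp$ and $b:=h(w_0)$, and let $P$ be the orthogonal projection of $\mathbb R^k$ onto $b^\perp$. By Eq. 3,

$$
g(w+\tau w_0)=g(w)+\tau b\qquad(w\in E,\ \tau\in\mathbb R).\tag{4}
$$

Also by Eq. 3, $\nabla Q'$ lies almost everywhere in the compact convex set

$$
\mathcal V_0:=\{V\in\mathcal V:Vw_0=Q(w_0)\}.
$$

The derivative $\nabla Q'$ is invariant under translation along $w_0$. By Fubini's theorem, the derivative of $Q'|_E$ therefore lies in $\{V|_E:V\in\mathcal V_0\}$ almost everywhere on $E$.

For $V\in\mathcal V_0$ we have $(A+BV)w_0=b$, so $P(A+BV)$ maps $E$ onto $b^\perp$. By Lemma 2.5 (iii), the induction hypothesis applies to $Pg|_E$. It gives $R$ such that $(Pg,R)$ is bi-Lipschitz on $E$.

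If $b=0$, then $w+\tau w_0\mapsto(g(w),R(w),\tau)$ is the required chart. If $b\ne0$, use

$$
w+\tau w_0\mapsto(g(w)+\tau b,\ R(w)).
$$

Its inverse is Lipschitz: one first recovers $w$ from $(Pg(w),R(w))$, and then $\tau$ from Eq. 4.

Step 2. Fix $V_0\in\mathcal V$ and set

$$
h^s(w):=\big(A+(1-s)BV_0\big)w+sBQ(w),\qquad0\le s\le1.
$$

Each $h^s$ satisfies the hypotheses, because $(1-s)V_0+sV\in\mathcal V$ for $V\in\mathcal V$. Moreover, $\operatorname{Lip}(h^s-h^{s'})$ is at most a constant times $|s-s'|$.

Call $s$ and $s'$ equivalent if $h^{s'}\circ\varphi=h^s$ for a bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^p$. By Step 1 and Lemma 3.1, every equivalence class is open in $[0,1]$. There is thus only one class, and $h\circ\varphi=h^0$ for some $\varphi$. Complete the linear surjection $h^0$ to a linear isomorphism $(h^0,R^0)$, and take $R:=R^0\circ\varphi^{-1}$. □

**Theorem 3.3** (Submersion theorem) *Let $h=Q_r\circ\dots\circ Q_1$ map a neighborhood of $\bar w_0\in\mathbb R^p$ into $\mathbb R^k$, where each $Q_i$ is conical. Put $\bar w_i:=Q_i(\bar w_{i-1})$. If every product*

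$$
V_r\cdots V_1,\qquad V_i\in\partial^cQ_i(\bar w_{i-1}),
$$

*has rank $k$, then $h$ is a Lipschitz submersion at $\bar w_0$.*

*Proof* By compactness, the products still have rank $k$ when each $V_i$ ranges over a small compact convex neighborhood of $\partial^cQ_i(\bar w_{i-1})$. Let $\mathcal V$ be the set of block diagonal matrices with such blocks. The Cartesian product $Q$ of the $Q_i$ is conical, and $\nabla Q\in\mathcal V$ almost everywhere near $\bar w:=(\bar w_0,\dots,\bar w_{r-1})$.

The mapping

$$
\hat h(w_0,\dots,w_{r-1}):=\big(Q_r(w_{r-1}),\ w_1-Q_1(w_0),\ \dots,\ w_{r-1}-Q_{r-1}(w_{r-2})\big)
$$

has the form $Aw+BQ(w)$. Successive elimination of $w_1,\dots,w_{r-1}$ shows that $A+BV$ is surjective for all $V\in\mathcal V$. Apply Proposition 3.2 to $Q'(\bar w;\cdot)$, and then Lemma 2.5 (ii). We obtain a chart $(\hat h,\hat R)$ near $\bar w$, where $\hat R$ has $p-k$ components.

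The embedding $\iota(w_0):=(w_0,Q_1(w_0),Q_2(Q_1(w_0)),\dots)$ is bi-Lipschitz near $\bar w_0$, and $\hat h\circ\iota=(h,0)$. Hence $(h,\hat R\circ\iota)$ is a chart. □

### 3.2 The Feasible Set of the True Problem

**Assumption 3.4**

(a) *$Y$ is as in Proposition 2.4.*

(b) *$C=\{z:\gamma(z)\le0\}$, where $\gamma=\max_jc_j$ for finitely many $C^1$ functions $c_j$. Whenever $\gamma(z)=0$, the set $\operatorname{conv}\{\nabla c_j(z):c_j(z)=0\}$ does not contain $0$.*

(c) *$F(z,\xi)$ is integrable for each $z$, and $F(\cdot,\xi)$ is $C^1$ for almost every $\xi$. On each bounded set, $\|\nabla F(\cdot,\xi)\|$ is bounded by an integrable function of $\xi$.*

Taking $\gamma\equiv-1$ gives $C=\mathbb R^{n+m}$. By (b), $\mathcal N_C(z)$ is the convex cone generated by the active gradients [13, Theorem 6.14]. By (c), $G$ is $C^1$, and outside Theorem 4.2 this is all that we use of (c).

**Definition 3.5** We say that *C-NNAMCQ* holds at $z\in\mathcal F(G)$ if the system

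$$
0\in\nabla G(z)^T\eta+(0,\zeta)+\mathcal N_C(z),\qquad V\zeta=(I-V)\eta,\qquad V\in\partial^c\Pi_Y(y-G(z))\tag{5}
$$

implies $\zeta=\eta=0$.

Put $\pi(x,u):=(x,\Pi_Y(u))$. We use the natural residual and Robinson's normal map [14],

$$
\Psi(z):=y-\Pi_Y(y-G(z)),\qquad H(x,u):=G(\pi(x,u))+u-\Pi_Y(u).
$$

The equilibrium constraint is $\Psi(z)=0$. The mapping $\pi$ takes $H^{-1}(0)$ bijectively onto $\Psi^{-1}(0)$, with inverse $z\mapsto(x,y-G(z))$.

**Theorem 3.6** (Local structure of the true feasible set) *Let Assumption 3.4 hold, and let C-NNAMCQ hold at $\bar z\in\mathcal F(G)$. Put $\bar w:=(\bar x,\bar y-G(\bar z))$.*

(i) *$\Psi$ and $H$ are Lipschitz submersions at $\bar z$ and $\bar w$, respectively. If $\gamma(\bar z)=0$, so are $(\Psi,\gamma)$ and $(H,\gamma\circ\pi)$.*

(ii) *There is a chart of $\mathbb R^{n+m}$ around $\bar z$ in which $\mathcal F(G)$ coincides with $\{0\}\times\mathbb R^n$ if $\gamma(\bar z)<0$, and with $\{0\}\times\mathbb R_-\times\mathbb R^{n-1}$ if $\gamma(\bar z)=0$.*

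*Proof* All four mappings are compositions of $C^1$ mappings with Cartesian products of $\Pi_Y$, the maximum function and identities. By Theorem 3.3 it suffices to check the rank of the chain rule matrices.

Suppose that $\gamma(\bar z)=0$. For $(\Psi,\gamma)$ and $(H,\gamma\circ\pi)$ these matrices are

$$
\begin{pmatrix}V\nabla_xG&I-V+V\nabla_yG\\ \nu_x^T&\nu_y^T\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\nabla_xG&\nabla_yG\,V+I-V\\ \nu_x^T&\nu_y^TV\end{pmatrix},
$$

where $V\in\partial^c\Pi_Y(\bar y-G(\bar z))$ and $\nu\ne0$ is a convex combination of active gradients.

Let $(\lambda,\tau)$ be a left null vector. After a change of sign, $\tau\ge0$. For the first matrix put $\eta:=V\lambda$ and $\zeta:=(I-V)\lambda$. For the second put $\eta:=\lambda$ and $\zeta:=-\nabla_yG^T\lambda-\tau\nu_y$. In both cases Eq. 5 holds with the normal vector $\tau\nu$. Thus $\zeta=\eta=0$, which gives $\lambda=0$ and then $\tau=0$.

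Omitting the last row gives the assertions for $\Psi$ and $H$, whatever the value of $\gamma(\bar z)$. Part (ii) follows because $\mathcal F(G)=\{\Psi=0,\ \gamma\le0\}$. □

## 4 Convergence Analysis

We now assemble the charts into one homeomorphism. For a closed ball $\mathcal W\subset\mathbb R^{n+m}$, write

$$
\|e\|_0:=\sup_{\mathcal W}\|e\|,\qquad\|e\|_1:=\|e\|_0+\operatorname{Lip}(e|_{\mathcal W}).
$$

**Theorem 4.1** *Let Assumption 3.4 hold. Suppose that $\mathcal F(G)\subset\operatorname{int}\mathcal W$ and that C-NNAMCQ holds at every point of $\mathcal F(G)$. Then there are $\delta>0$ and $\kappa\ge1$ with the following property. Whenever $\|\tilde G-G\|_1\le\delta$, there is a $\kappa$-bi-Lipschitz bijection*

$$
T:\mathcal F(G)\to\mathcal F(\tilde G)\cap\mathcal W\quad\text{with}\quad\|T(z)-z\|\le\kappa\|\tilde G-G\|_0.
$$

*Proof* Put $e:=\tilde G-G$ and $\tilde H:=H+e\circ\pi$. Let $M$ and $\tilde M$ be the zero sets of $H$ and $\tilde H$ in $\pi^{-1}(C\cap\mathcal W)$.

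Step 1. The mapping $\pi$ takes $M$ onto $\mathcal F(G)$ and $\tilde M$ onto $\mathcal F(\tilde G)\cap\mathcal W$. The inverses are $z\mapsto(x,y-G(z))$ and $z\mapsto(x,y-\tilde G(z))$, which are uniformly Lipschitz for $\delta\le1$. Since $\pi$ is nonexpansive, it suffices to construct a bijection $M\to\tilde M$ with the stated estimates.

The set $M$ is compact and the sets $\tilde M$ are uniformly bounded. As $\delta\to0$, all cluster points of points of $\tilde M$ lie in $M$. So $\tilde M$ lies in any prescribed neighborhood of $M$ when $\delta$ is small. This also settles the case $M=\emptyset$.

Step 2. By Theorem 3.6, cover $M$ by open balls $U_1,\dots,U_r\subset\pi^{-1}(\operatorname{int}\mathcal W)$ with charts $(H,R_j)$. We can arrange that for each $j$, either $\gamma\circ\pi<0$ on $U_j$, or $\gamma\circ\pi$ is a component of $R_j$.

Choose smooth functions $\rho_j$ with values in $[0,1]$ and compact support in $U_j$, whose sum equals one on an open neighborhood $O$ of $M$. The mappings $e_j:=\rho_j\,(e\circ\pi)$, extended by zero, have Lipschitz constants bounded by a fixed multiple of $\|e\|_1$.

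For small $\delta$, Lemma 2.2 gives $\varphi:=\varphi_r\circ\dots\circ\varphi_1$ such that

$$
\Big(H+\sum_je_j\Big)\circ\varphi=H.\tag{6}
$$

The bi-Lipschitz constant of $\varphi$ is bounded independently of $e$. Its displacement is at most a fixed multiple of $\|e\|_0$. By the choice of charts, every $\varphi_j$ maps $\pi^{-1}(C\cap\mathcal W)$ onto itself.

Step 3. For small $\delta$, both $\varphi(M)$ and $\tilde M$ lie in $O$, where $H+\sum_je_j=\tilde H$. Equation 6 now gives $\varphi(M)\subset\tilde M$ and $\varphi^{-1}(\tilde M)\subset M$. □

**Theorem 4.2** (Shape of the SAA feasible set) *Under the hypotheses of Theorem 4.1 there is a deterministic constant $\kappa$ for which the following holds with probability one. For all sufficiently large $N$, there is a $\kappa$-bi-Lipschitz bijection*

$$
T_N:\mathcal F(G)\to\mathcal F(\hat F^N)\cap\mathcal W
$$

*with $\|T_N(z)-z\|\le\kappa\|\hat F^N-G\|_0$ for all $z\in\mathcal F(G)$, and $\|\hat F^N-G\|_0\to0$.*

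*Proof* Sample averages of a continuous, integrably dominated random function converge uniformly on a compact set with probability one [15, Theorem 7.48]. By Assumption 3.4 (c), this applies to both $F$ and $\nabla F$ on $\mathcal W$. Since $\mathcal W$ is convex, $\|\hat F^N-G\|_1\to0$ with probability one. Apply Theorem 4.1. □

*Remark 4.3* If $C$ is bounded, take $\mathcal W\supset C$. Then $T_N$ parametrizes the whole SAA feasible set. In particular, for large $N$, sampling neither creates nor merges connected components.

## 5 Complementarity Case

From now on $Y=\mathbb R^m_+$, so that $\Psi=\min\{y,G\}$. At a feasible point define

$$
L:=\{i:y_i>0\},\qquad I_+:=\{i:G_i(z)>0\},\qquad I_0:=\{i:y_i=G_i(z)=0\}.
$$

The matrices $V$ in Eq. 5 are diagonal. Their entries are $1$ on $L$, $0$ on $I_+$, and arbitrary in $[0,1]$ on $I_0$. The conditions involving $V$ become

$$
\zeta_L=0,\qquad\eta_{I_+}=0,\qquad\zeta_i\eta_i\ge0\quad(i\in I_0).\tag{7}
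$$

Thus C-NNAMCQ is the qualification of [17, Theorem 5.3], read with the formula for the generalized Jacobian used there:

$$
\mathcal J(z):=\{(I-V)[\,0\ \ I\,]+V\nabla G(z):V\in\partial^c\Pi_Y(y-G(z))\}.
$$

When $C=\mathbb R^{n+m}$, it says that every $J\in\mathcal J(z)$ has rank $m$, which is MFC. SMFC requires an $m$-dimensional subspace on which every $J\in\mathcal J(z)$ is injective.

**Theorem 5.1** *Let $Y=\mathbb R^m_+$, $C=\mathbb R^{n+m}$ and $n\ge1$, and let $G$ be $C^1$. For $\bar z\in\mathcal F(G)$ the following are equivalent.*

(a) *C-NNAMCQ holds at $\bar z$.*

(b) *$H$ is a Lipschitz submersion at $\bar w=(\bar x,\bar y-G(\bar z))$.*

(c) *There are a closed ball $\mathcal W$ with $\bar z$ in its interior and $\delta>0$ such that $\mathcal F(\tilde G)\cap\operatorname{int}\mathcal W$ is a topological $n$-manifold, possibly empty, for every $C^1$ mapping $\tilde G$ with $\|\tilde G-G\|_1\le\delta$.*

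The proof is in the Appendix.

**Corollary 5.2** *In the setting of Theorem 5.1, suppose that $\mathcal F(G)\subset\operatorname{int}\mathcal W$. Then C-NNAMCQ holds throughout $\mathcal F(G)$ if and only if $\mathcal F(\tilde G)\cap\mathcal W$ is homeomorphic to $\mathcal F(G)$ for all $C^1$ mappings $\tilde G$ with $\|\tilde G-G\|_1$ sufficiently small.*

*Proof* One direction is Theorem 4.1. For the other, note that for small perturbations the feasible set misses the boundary of $\mathcal W$.

Choose a polynomial mapping $G_1$ close to $G$. For each partition $(L,I_+,I_0)$ of the indices, consider

$$
(x,y_L,v_{I_+})\mapsto G_1(x,y)+v,
$$

where the other components of $y$ and $v$ are zero. By Sard's theorem these finitely many mappings have a common regular value $q$ arbitrarily close to $0$.

At a feasible point for $G_1-q$, a solution $\eta$ of Eqs. 5 and 7 annihilates the range of the derivative of the corresponding mapping. So $\eta=0$, and then $\zeta=0$. By Theorem 3.6, $\mathcal F(G_1-q)\cap\mathcal W$ is an $n$-manifold. By hypothesis all nearby feasible sets are homeomorphic to it, so Theorem 5.1 (c) holds at every point of $\mathcal F(G)$. □

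The necessity in Corollary 5.2 concerns all small perturbations, not those produced by one particular distribution. The next example shows that plain Gaussian sampling can change the topology under the weaker NNAMCQ.

*Example 5.3* Let $n=1$, $m=2$ and $C=\{x^2\le1\}$. Let $F_i=x-y_i+\xi_i$, with $\xi$ standard Gaussian in $\mathbb R^2$. Then

$$
\mathcal F(G)=\{0\le x\le1,\ y_1,y_2\in\{0,x\}\}
$$

consists of four segments joined at the origin.

An abnormal multiplier satisfies $\zeta=\eta$, so it vanishes at strictly complementary points. At the origin it also satisfies $\eta_1+\eta_2=0$. The sign rule of NNAMCQ is that $\zeta_i,\eta_i<0$ or $\zeta_i\eta_i=0$. This gives $\eta\le0$, and hence $\eta=0$. So NNAMCQ holds everywhere, while $\zeta=\eta=(1,-1)$ violates C-NNAMCQ at the origin.

With probability one, for all large $N$ the two sample means $\bar\xi_1,\bar\xi_2$ are distinct and lie in $(-1,1)$. If $\bar\xi_1<\bar\xi_2$, say, the SAA feasible set is

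$$
\{-\bar\xi_1\le x\le1,\ y_i\in\{0,x+\bar\xi_i\}\}.
$$

This is a union of two disjoint arcs, one for each choice of $y_2$.

We finish by showing that the nonsmooth charts of Section 3 cannot be avoided.

**Theorem 5.4** *Let $Y=\mathbb R^m_+$ and $C=\mathbb R^{n+m}$.*

(i) *For $n=1$, $m=4$ and*

$$
G(x,y)=x\begin{pmatrix}2\\2\\1\\1\end{pmatrix}+My,\qquad
M=\begin{pmatrix}-1&0&0&0\\0&1&2&2\\-2&-2&-2&-1\\2&2&3&2\end{pmatrix},\tag{8}
$$

*MFC holds at every feasible point, but SMFC fails at the origin.*

(ii) *There is a linear example with $n=6$ and $m=9$ in which MFC holds at every feasible point, but no $C^1$ mapping into $\mathbb R^6$ is bi-Lipschitz on the feasible set near the origin. This set is therefore not a Lipschitz graph in any $C^1$ coordinates, that is, not a Lipschitzian manifold in the sense of [12].*

*Proof* For linear $G$, MFC at the origin implies MFC at all feasible points.

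Part (i). Let $(\zeta,\eta)$ satisfy Eqs. 5 and 7 at the origin. Then $2\eta_1+2\eta_2+\eta_3+\eta_4=0$ and $\zeta=-M^T\eta$. The solutions of these linear equations are

$$
\begin{aligned}
\eta&=(\beta-2\rho,\ 2\rho-\alpha,\ \alpha+\rho-\beta,\ \alpha-\rho-\beta),\\
\zeta&=(\beta+2\rho,\ 2\rho+\alpha,\ \alpha+\rho+\beta,\ \alpha-\rho+\beta),
\end{aligned}
$$

with $\alpha,\beta,\rho\in\mathbb R$. The four inequalities $\zeta_i\eta_i\ge0$ give

$$
|\alpha|\le2|\rho|\le|\beta|\le\min\{|\alpha+\rho|,|\alpha-\rho|\}=\big||\alpha|-|\rho|\big|\le|\rho|,
$$

where the last inequality uses the first. Hence $\rho=\alpha=\beta=0$, and MFC holds.

For $S\subset\{1,2,3,4\}$, let $J_S\in\mathcal J(0)$ have $i$th row $\nabla G_i$ if $i\in S$, and $\nabla y_i$ otherwise. Let $M_S$ be the principal submatrix of $M$. For four choices of $S$, the table lists $\det M_S$ and a vector $d_S=(x;y)$ spanning $\ker J_S$.

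| $S$ | $\det M_S$ | $d_S$ |
|---|---|---|
| $\emptyset$ | $1$ | $(1;\,0,0,0,0)$ |
| $\{1,2\}$ | $-1$ | $(1;\,2,-2,0,0)$ |
| $\{1,3,4\}$ | $1$ | $(1;\,2,0,-1,-1)$ |
| $\{2,3,4\}$ | $-1$ | $(1;\,0,2,-1,-1)$ |

For a row vector $\ell$, the determinant $\det\binom{\ell}{J_S}$ is linear in $\ell$ and vanishes on the row space of $J_S$. It equals $\det M_S$ when $\ell=(1,0,0,0,0)$. Therefore

$$
\det\binom{\ell}{J_S}=\det(M_S)\,\ell d_S.
$$

The table shows that $\sum_S\det(M_S)\,d_S=0$. So these four determinants sum to zero for every $\ell$.

If SMFC held on the hyperplane $\ker\ell$, then $\det\binom{\ell}{J}$ would have no zero on the convex set $\mathcal J(0)$. The four determinants would be nonzero and of one sign, a contradiction.

Part (ii). Let $q_1,\dots,q_4$ be the unit vectors of $\mathbb R^4$, and put $q_5:=-(q_1+\dots+q_4)$. Add upper level variables $x'\in\mathbb R^5$ and lower level variables $y'\in\mathbb R^5$. With $G$ from Eq. 8, define

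$$
\hat G(x,x',y,y'):=\Big(G(x,y)+\sum_{j=1}^5x_j'q_j,\ \ x'-y'\Big).
$$

Hats will denote the objects belonging to $\hat G$. For an abnormal multiplier, the equations for $x$ and $y$ are those of Part (i), so the first four pairs of its components vanish. The equations for $x'$ and $y'$ then force the rest to vanish. Thus MFC holds.

Each of the $2^9$ strict complementarity patterns occurs at a feasible point. Indeed, prescribe $x$, $y$ and the value of the first block of $\hat G$. Every vector of $\mathbb R^4$ equals $\sum_jx_j'q_j$ for some $x'>0$, so this value can be attained. We may then choose each $y_j'\in\{0,x_j'\}$ freely.

Suppose that a $C^1$ mapping $R$ into $\mathbb R^6$ is bi-Lipschitz on the cone $\mathcal F(\hat G)$ near $0$. Rescaling shows that $\ell:=\nabla R(0)$ is injective on the whole cone. The homogeneous mapping

$$
\Phi:=(\ell,\hat\Psi):\mathbb R^{15}\to\mathbb R^{15}
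$$

vanishes only at $0$. It is therefore proper and has a global degree.

A strictly complementary feasible point is the only preimage of its image under $\Phi$. Near it $\Phi$ is linear, and the matrix $\binom{\ell}{\hat J_S}$ of this linear piece must be nonsingular. Hence

$$
\operatorname{sign}\det\binom{\ell}{\hat J_S}=\deg\Phi
$$

for all $2^9$ patterns $S$. The determinant is linear in each row, so $\binom{\ell}{\hat J}$ is nonsingular for every $\hat J\in\hat{\mathcal J}(0)$.

Now take the last five diagonal entries of $V$ equal to $1/2$. The last five rows of $\hat J$ are then the functionals $x_j'/2$. The subspace $E:=\ker\ell\cap\{x'=0\}$ has dimension at least $15-6-5=4$. For each $J\in\mathcal J(0)$, nonsingularity shows that an element of $E$ with $J(x,y)=0$ is zero.

So the projection of $E$ to the variables $(x,y)$ is a four-dimensional subspace on which every $J\in\mathcal J(0)$ is injective. This contradicts Part (i). □

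*Remark 5.5* For Eq. 8 the linear mapping $(x,y)\mapsto G(x,y)-y$ is onto $\mathbb R^4$. All sixteen pieces of $\Psi$ thus occur on open cones, and $\mathcal J(0)=\partial^c\Psi(0)$. The example therefore also refutes the conjecture when it is stated with the exact Clarke Jacobian of a min-type mapping. In view of [5, 7], four constraints is the least possible number.

## Appendix

### Proof of Proposition 2.4

For each $y\in Y$ there is a $C^2$ diffeomorphism $\phi$, from a neighborhood of $y$ to a neighborhood of $0$, that sends $y$ to $0$ and carries $Y$ locally onto a closed convex cone $K$. This cone is again a product of polyhedral, second-order and semidefinite cones.

For polyhedra, $\phi$ is a translation. A second-order cone has a smooth boundary away from its vertex, which gives the claim in that case. For semidefinite cones, see [2, Example 3.140], with the reduction mapping completed to a diffeomorphism as in [9, Lemma 2.8]. Products are treated factor by factor.

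As in [9], lift $\phi$ to

$$
(y,v)\mapsto(\phi(y),\nabla\phi(y)^{-T}v).
$$

This is a $C^1$ diffeomorphism. By the transformation rule for normal cones [13, Exercise 6.7], it carries $\operatorname{gph}\mathcal N_Y$ near $(y,v)$ onto $\operatorname{gph}\mathcal N_K$ near a point $(0,\lambda)$.

Interchanging the two components gives $\operatorname{gph}\mathcal N_{K^\circ}$ near $(\lambda,0)$. The negative of the polar cone $K^\circ$ belongs to our class of sets, so the same reduction applies to $K^\circ$ at $\lambda$. Its lift sends $(\lambda,0)$ to $(0,0)$. It carries the graph locally onto $\operatorname{gph}\mathcal N_{K'}$ for a closed convex cone $K'$, and this last graph is a closed cone.

Thus $\operatorname{gph}\mathcal N_Y$ is locally conical. So is its image $\operatorname{gph}\Pi_Y$ under the isomorphism $(y,v)\mapsto(y+v,y)$. □

### Proof of Theorem 5.1

Theorem 3.6 shows that (a) implies (b).

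Assume (b), and let $(H,R)$ be a chart on a neighborhood $U$ of $\bar w$. For small $\mathcal W$ and $\delta$, the mapping $z\mapsto(x,y-\tilde G(z))$ identifies $\mathcal F(\tilde G)\cap\operatorname{int}\mathcal W$ with the zero set of $\tilde H$ in $U\cap\pi^{-1}(\operatorname{int}\mathcal W)$. On this open set $(\tilde H,R)$ is a chart, which gives (c).

Now suppose that (a) fails. Following the strategy used for smooth programs in [6], we produce a non-manifold point by a perturbation that is arbitrarily $C^1$-small on any given ball.

Step 1. Using a cutoff function, first replace $G$ near $\bar z$ by its affine Taylor polynomial. This is a small perturbation and does not change the multipliers.

Call $\eta\ne0$ *abnormal* if $\nabla_xG^T\eta=0$ and Eq. 7 holds with $\zeta:=-\nabla_yG^T\eta$. Choose an abnormal $\eta$ for which

$$
I:=\{i:\zeta_i\eta_i>0\}\subset I_0
$$

has the fewest elements.

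Assign a sign to each $i\notin I$. It is $+$ on $L$ and $-$ on $I_+$. On $I_0\setminus I$ it is $+$ if $\zeta_i=0$, and $-$ otherwise. Thus $\zeta_i=0$ for the plus indices and $\eta_i=0$ for the minus indices. Choose $w^1=(\bar x,u^1)$ arbitrarily near $\bar w$, with $u^1_I=0$ and with the other components of $u^1$ having these strict signs.

Write $u^\pm:=\max\{\pm u,0\}$, so that $H(x,u)=G(x,u^+)-u^-$. Near $w^1$, the mapping $H$ is the sum of a function of $u_I$ and an affine function of $\omega:=(x,u_{I^c})$. Let $H_0$ be the linear part of the latter. Then $\eta\perp\operatorname{range}H_0$, and

$$
\eta^T\big(H(w)-H(w^1)\big)=-\sum_{i\in I}(\zeta_iu_i^++\eta_iu_i^-).\tag{9}
$$

If $I=\emptyset$, the level set of $H$ through $w^1$ is locally affine of dimension at least $n+1$. Then $\tilde G:=G-H(w^1)$ contradicts (c). We may therefore assume that $I\ne\emptyset$.

Step 2. We claim that $\operatorname{range}H_0=\eta^\perp$. Otherwise there is $\eta'\perp\operatorname{range}H_0$ that is linearly independent of $\eta$. Put $\zeta':=-\nabla_yG^T\eta'$. Then $\nabla_xG^T\eta'=0$. Moreover, $\zeta'_i=0$ for the plus indices and $\eta'_i=0$ for the minus indices.

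If $\zeta'_I=\eta'_I=0$, then $\eta'$ is abnormal with an empty index set. If not, take $t$ of least modulus for which one of the numbers $\zeta_i+t\zeta_i'$ or $\eta_i+t\eta_i'$, $i\in I$, vanishes. Then $\eta+t\eta'$ is abnormal with a smaller index set. Both cases contradict the choice of $\eta$.

Step 3. By Step 2, $\ker H_0$ has dimension $d:=n+1-|I|$. The columns of $H_0$ for the minus indices are distinct unit vectors. An element of $\ker H_0$ is thus determined by its $x$ components and its plus components. Select $d$ of these coordinates, denoted by $s$, so that $(H_0,s)$ is an isomorphism onto $\eta^\perp\times\mathbb R^d$. Near $w^1$ they are also coordinates of $z=\pi(w)$.

Let $s^1$ be their value at $w^1$. For small $\varepsilon>0$ put

$$
\tilde G(z):=G(z)-H(w^1)+\varepsilon\|s-s^1\|^2\,\eta/\|\eta\|^2.
$$

Near $w^1$, the component of the equation $\tilde H=0$ in $\eta^\perp$ determines $\omega$ as a continuous function of $(s,u_I)$. By Eq. 9, the remaining component is

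$$
\varepsilon\|s-s^1\|^2-\sum_{i\in I}(\zeta_iu_i^++\eta_iu_i^-)=0.
$$

Since $\zeta_i\eta_i>0$ on $I$, the substitutions

$$
u_i\mapsto\operatorname{sign}(u_i)\,|\zeta_iu_i^++\eta_iu_i^-|^{1/2}
$$

are homeomorphisms. They turn the solution set into the null cone of a nondegenerate quadratic form in $n+1\ge2$ variables.

This cone is either a single point or the cone over a product $S^{a-1}\times S^{b-1}$ with $a,b\ge1$. A point is not an $n$-manifold, because $n\ge1$. In the second case the local homology at the vertex has total rank three, whereas a manifold has total rank one. So (c) fails. □
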